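# Snell envelope with two multiplicative optimality criteria: exact complexity and bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Moral, Hu and Oudjane reduce optimal stopping with one multiplicative criterion to a recursion on the original state space, and approximate it by a high biased particle estimator. We study gains that are a sum of two such criteria. For finite Markov chains with rational data written in binary, the exact comparison of the Snell envelope with a threshold is $\mathsf P^{\#\mathsf P}$-complete under many-one reductions. This already holds for the American put in a binomial model with time dependent volatility and a single non-zero interest rate, whereas the European put is $\mathsf{PP}$-complete. Hence, unless $\mathsf{PP}=\mathsf P^{\#\mathsf P}$, no estimator of the American price reaches bias $2^{-b}$ in worst-case time polynomial in $b$ and the input length, whatever its variance. The same holds for ratios of expectations, and for two-step models given by circuits with transition densities between $1/2$ and $3/2$. These lower bounds concern high precision only.

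**Key-words:** Snell envelope, American option, multiplicative criteria, counting complexity, bias.

## 1 Introduction

The Snell envelope of a gain process $(F_k)_{0\le k\le n}$ gives the largest expected gain that a stopping time can achieve. When $F_k$ depends on the whole path of a Markov chain $(X_k)$ with transitions $M_k$, the envelope is a function $\mathbf u_k(x_0,\dots,x_k)$ on path space. Del Moral, Hu and Oudjane [7] consider the multiplicative gain $F_k=f_k(X_k)\prod_{p<k}G_p(X_p)$. For non-negative $f_k$ and $G_k$, they show that
$$
\mathbf u_k(x_0,\dots,x_k)=v_k(x_k)\prod_{p<k}G_p(x_p),\qquad v_k=f_k\vee\big[G_k\,M_{k+1}(v_{k+1})\big],\qquad v_n=f_n. \tag{1.1}
$$
On an explicitly listed finite chain, this gives the exact value in polynomial time. For large state spaces, they approximate $v_k$ by a particle version of the stochastic mesh of Broadie and Glasserman [5] (see [2] for later complexity bounds on mesh methods). With $N$ particles, bounded data and bounded ratios of transition densities, their estimator has error $O(N^{-1/2})$ and is high biased.

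We ask how far these two results can be improved. Does a reduction like (1.1) exist for a sum of two criteria,
$$
F_k=f_k(X_k)\prod_{p<k}G_p(X_p)+f'_k(X_k)\prod_{p<k}G'_p(X_p)\ ? \tag{1.2}
$$
And can a better Monte Carlo scheme remove the bias? A basic instance of (1.2) is the American put on a binomial tree with time dependent parameters. One criterion is the discount factor, and the other is the discounted stock price.

Several hardness results are known for related problems. Chalasani, Jha and Saias [6] proved that pricing general path dependent options in the binomial model is $\#\mathsf P$-hard. So is computing the expected positive part of a sum of independent variables [10]. Haase and Kiefer [9] proved that the threshold problem for the distribution function of a weighted sum of fair coins is $\mathsf{PP}$-complete under Turing reductions. These results concern plain expectations, which have obvious unbiased estimators, so they do not measure the effect of early exercise. Turing reductions cannot measure it here either, since they do not distinguish $\mathsf{PP}$ from $\mathsf P^{\#\mathsf P}$. Braverman and Pasricha [3] obtain $\mathsf{PSPACE}$-hardness for options with unboundedly many layers of compounding, on a general computationally tractable underlying. Our underlying has independent two-point returns, and only one early exercise date matters.

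In Section 2, we show that for (1.2) on a finite chain, the exact value and an optimal rule can be computed in polynomial time with a counting oracle, for any number of exercise dates.

In Section 3, we show that one point of the exercise boundary of a put can record all the answers of an adaptive computation with such an oracle. The closest earlier idea is Toda's characterisation of $\mathsf P^{\#\mathsf P}$ by medians [12]. Our boundary is not a median, however. It is a level point of the integrated distribution function of a sum of independent variables, and this function is almost affine in the region we control. A different construction is therefore needed.

In Section 4, we prove that comparing the price with a threshold is $\mathsf{PP}$-complete for the European put, and $\mathsf P^{\#\mathsf P}$-complete once a single non-zero interest rate is allowed. Both statements hold under many-one reductions. We deduce that, unless these two classes coincide, the bias cannot be removed in worst-case polynomial time, even on models that satisfy the assumptions of [7]. The hard instances have volatilities of very different sizes and exponentially small price gaps. They do not rule out an error $\epsilon$ at a cost polynomial in $1/\epsilon$.

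We close this introduction with notation. All data are rational and written in binary. A quantity is called *computable* if it can be computed in polynomial time from the data at hand. Let $\psi(w,\xi)$ be a computable integer, where $\xi$ ranges over the binary words of some length polynomial in that of $w$.

- The sums $\sum_\xi\psi(w,\xi)$ with $\psi\ge0$ form the class $\#\mathsf P$.
- The languages $\{w:\sum_\xi\psi(w,\xi)>0\}$ form the class $\mathsf{PP}$ [8]. Deciding whether a Boolean circuit accepts more than half of its inputs is $\mathsf{PP}$-complete.
- The class $\mathsf P^{\#\mathsf P}$ is polynomial time with an oracle that counts the inputs accepted by a circuit.

The class $\mathsf P^{\#\mathsf P}$ contains $\mathsf{PP}$ and the whole polynomial hierarchy [11]. By contrast, relative to some oracle, $\mathsf{PP}$ does not even contain $\mathsf P^{\mathsf{NP}}$ [1].

The letters $\varepsilon,\varepsilon_i$ denote independent uniform signs, and $\operatorname{sgn}(0)=0$. A *coin sum* is a random variable $Y=y_0+\sum_{i=1}^{\ell}a_i\varepsilon_i$, described by the rationals $y_0$ and $a_i\ge0$. Any rational affine function of independent uniform bits is a coin sum. For a bounded random variable $Y$, we write
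$$
\Pi_Y(t):=\mathbb E(t-Y)^+=\tfrac12\big(\mathbb E|Y-t|+t-\mathbb EY\big). \tag{1.3}
$$
This function is convex, and it is strictly increasing where it is positive.

## 2 Snell envelope with two multiplicative criteria and exercise intervals

A *two-criteria model* consists of explicitly listed finite sets $E_0=\{x_0\},E_1,\dots,E_n$, transition matrices $M_k$, and non-negative functions $f_k,f'_k,G_k,G'_k$. Its gain is (1.2). Denote the two products in (1.2) by $\pi_k$ and $\pi_k'$. Then $\mathbf u_k=w_k(x_k,\pi_k,\pi'_k)$, where $w_n(x,\pi,\pi')=f_n(x)\pi+f_n'(x)\pi'$ and
$$
\begin{aligned}
w_k(x,\pi,\pi')&=\big[f_k(x)\pi+f'_k(x)\pi'\big]\vee C_k(x,\pi,\pi'),\\
C_k(x,\pi,\pi')&=\sum_yM_{k+1}(x,y)\,w_{k+1}\big(y,G_k(x)\pi,G'_k(x)\pi'\big).
\end{aligned}
$$
In (1.1), homogeneity removes the path dependence completely. Here it leaves one real variable, and convexity in that variable gives the following upper bound.

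**Proposition 2.1.** *For two-criteria models, the value $\mathbf u_0(x_0)$ and an optimal stopping rule can be computed exactly in polynomial time with a $\#\mathsf P$ oracle.*

**Proof:** Let $D$ be a common denominator of the data that is also an upper bound for them. By backward induction, $w_k(x,\cdot)$ and $C_k(x,\cdot)$ are maxima of finitely many linear forms with coefficients in $D^{-2n-1}\mathbb Z\cap[0,D^{n+1}]$. For $k<n$ and $x\in E_k$, the function
$$
g(t):=C_k(x,1-t,t)-f_k(x)(1-t)-f'_k(x)\,t,\qquad 0\le t\le1,
$$
is therefore convex and piecewise affine. The set $\mathcal I_k(x):=\{g\le0\}$ is a closed interval, possibly empty. Its endpoints and the breakpoints of $g$ are fractions with denominator at most $Q:=4D^{3n+2}$.

Put $\mathcal I_n(x)=[0,1]$. From any starting time, state and weights, it is optimal to stop at the first time $l$ at which $\pi_l+\pi_l'=0$ or $\pi'_l/(\pi_l+\pi'_l)\in\mathcal I_l(X_l)$.

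We compute these intervals backwards. Suppose those at times $l>k$ are known. For rational $t$, the number $C_k(x,1-t,t)$ is then a sum over paths of computable non-negative rationals with a known common denominator. So one oracle call evaluates $g(t)$.

Let $t_0$ be the smallest minimiser of $g$. If $t<1$ has denominator $d$, then $g$ is affine on $[t,t+1/(dQ)]$. Hence $t_0\le t$ if and only if $g(t+1/(dQ))\ge g(t)$. After $O(\log Q)$ bisection steps, continued fractions identify $t_0$.

If $g(t_0)>0$, the interval $\mathcal I_k(x)$ is empty. Otherwise we find its endpoints in the same way, by testing the sign of $g$ on each side of $t_0$. A last oracle call evaluates the resulting rule from time $0$. ∎

The lower bounds use a special case. A *put* is given by a strike $K>0$, volatilities $\sigma_1,\dots,\sigma_n\in[0,1)$ and rates $r_1,\dots,r_n\ge0$. Its discounted stock price, discounted strike and American price are
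$$
S_k=\prod_{i\le k}(1+\sigma_i\varepsilon_i),\qquad K_k=K\prod_{i\le k}(1+r_i)^{-1},\qquad V=\sup_{\tau\le n}\mathbb E(K_\tau-S_\tau)^+ .
$$
To write it in the form (1.2), take $X_k=\varepsilon_k$, add a date $n+1$, and set $F_k=K_k$ for $k\le n$ and $F_{n+1}=S_n$. Since $S$ is a martingale,
$$
\mathbb EF_\tau=1+\mathbb E\big[(K_\tau-S_\tau)1_{\tau\le n}\big],\qquad\text{and so}\qquad \mathbf u_0=1+V. \tag{2.1}
$$

Suppose that all rates vanish except possibly $r_{\nu+1}$. The payoff is then a submartingale on each of $\{0,\dots,\nu\}$ and $\{\nu+1,\dots,n\}$, so only the exercise dates $\nu$ and $n$ matter. If all rates vanish, $V$ is the European price. The next lemma lets us work with sums instead of products.

**Lemma 2.2.** *Let $T$ and $Y$ be coin sums, and let $\kappa\ge0$ and $\gamma\in(0,1]$ be rational. One can compute rationals $\delta>0$ and $\zeta$, and a put with at most one non-zero rate, such that*
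$$
\Big|\,V/\delta-\zeta-\mathbb E\big(\Pi_Y(T)-\kappa\big)^+\Big|\le\gamma/4 .
$$
*If $\kappa=0$, all rates vanish.*

**Proof:** By the symmetry of the coins, we may write $T=t_0+Z_\nu$ and $Y=y_0-(Z_n-Z_\nu)$, where $Z_k=\sum_{i\le k}a_i\varepsilon_i$ and $\nu<n$. Set $\zeta_k=y_0-t_0+\kappa1_{k\le\nu}$ and $\zeta=\zeta_0$.

Consider the payoff $(\zeta_k-Z_k)^+$, for which again only the dates $\nu$ and $n$ matter. At date $\nu$, continuing yields $\mathbb E[(Y-T)^+\mid T]=y_0-T+\Pi_Y(T)$, and exercising yields $(y_0-T+\kappa)^+$. The optimal value is thus $\zeta+\mathbb E(\Pi_Y(T)-\kappa)^+$.

Let $a=1+\sum_ia_i+|\zeta_0|+|\zeta_n|$ and $\delta=\gamma/(4a^2)$. Define the put by $\sigma_i=\delta a_i$ and $K_k=1+\delta\zeta_k$. Expanding the product $S_k$ gives, on every path,
$$
|S_k-1-\delta Z_k|\le e^{\delta a}-1-\delta a\le\delta^2a^2=\delta\gamma/4 .
$$
The payoffs $(K_k-S_k)^+$ and $\delta(\zeta_k-Z_k)^+$ therefore differ by at most $\delta\gamma/4$, and so do their optimal values. ∎

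## 3 A counting scheme carried by the exercise boundary

In Lemma 2.2, the exercise boundary is the root of $\Pi_Y(t)=\kappa$. To control this root, we first show that a coin sum can imitate the output of any circuit on a prescribed window.

The encoding of gates by linear equations is standard in subset sum reductions. What we need in addition is to compute exactly the contribution of the assignments that violate the equations. It will also matter that the constants $\lambda$ and $\beta$ below do not depend on $L$.

**Lemma 3.1.** *From a circuit $\phi:\{0,1\}^p\to\{0,1\}^d$, one can compute $\beta\in[-1,1]$ and $\lambda\in(0,1]$, with $1/\lambda$ an integer, that have the following property. Let $L$ be any rational affine function on $\{0,1\}^d$, let $R>0$ be rational, and put $U=L(\phi(\xi))$ with $\xi$ uniform. Then one can compute a coin sum $Y$ and a rational $\alpha$ such that*
$$
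\mathbb E|Y-t|=\lambda\,\mathbb E|U-t|+\alpha+\beta t\qquad\text{for all }|t|\le R. \tag{3.1}
$$
*On $[-R,R]$, the law of $Y$ is $\lambda$ times the law of $U$.*

**Proof:** Build a circuit of NAND gates $1,\dots,g$, in topological order, with inputs $(\xi,u)\in\{0,1\}^{p+d}$ and with last gate computing $1_{u\ne\phi(\xi)}$. Attach to gate $j$ a variable $z_j$ for its output and a slack variable $w_j$. Let $z_j',z_j''$ be the two input or gate variables that feed it.

Now regard the coordinates of $\xi$ and $u$, all the $z_j$ and $w_j$, and three more variables $b,b',b''$ as independent uniform bits. Put
$$
e_j=z_j'+z_j''+2z_j-w_j-2\quad(j\le g),\qquad e_{g+1}=b+b'-2b''-z_g .
$$
Then $|e_j|\le3$ for all $j$. Reveal $(\xi,u)$ first, then the pairs $(z_j,w_j)$ in order, and finally $(b,b',b'')$. Checking the cases gives three facts.

- (a) Given the bits revealed before stage $j$, the event $e_j=0$ has probability $1/4$.
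- (b) For $j\le g$, the equation $e_j=0$ forces $z_j=\mathrm{NAND}(z_j',z_j'')$.
- (c) Given the earlier bits and $e_{g+1}=0$, the difference $b-b'$ is $0$ if $z_g=0$, and is a uniform sign if $z_g=1$.

Choose $B>R+\max|L|$ and define
$$
Y=L(u)+B\Big(b-b'+\sum_{j=1}^{g+1}4^je_j\Big).
$$
Let $\mathcal C_0$ be the event that all $e_j$ vanish, and let $\mathcal C_j$ be the event that $e_j$ is the last non-zero one. Fix $|t|\le R$.

By (a), the event $\mathcal C_0$ is independent of $(\xi,u)$ and has probability $4^{-g-1}$. On this event, $Y=U$ if $u=\phi(\xi)$, and $Y=L(u)\pm B$ with a uniform sign otherwise. Hence, with $\lambda=4^{-g-1}2^{-d}$,
$$
\mathbb E\big[|Y-t|\,;\mathcal C_0\big]=\lambda\,\mathbb E|U-t|+4^{-g-1}(1-2^{-d})B .
$$

Next, $|b-b'+\sum_{i<j}4^ie_i|\le4^j-3$. On $\mathcal C_j$ we therefore have $|Y|>R$, and $Y-t$ has the sign of $e_j$. For $1\le j\le g$, facts (a) and (c) give
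$$
\mathbb E\big[|Y-t|\,;\mathcal C_j\big]=4^{j-g-1}\,\mathbb E\Big[\operatorname{sgn}(e_j)\Big(L(u)-t+B\sum_{i\le j}4^ie_i\Big)\Big].
$$
For $j=g+1$, the contribution is $\mathbb E[\operatorname{sgn}(e_{g+1})(Y-t)]$.

Each of these expectations involves a function of at most four bits, multiplied by an affine function of all the bits. By linearity, it is a computable affine function of $t$. The total slope is $\beta=-\sum_{j\ge1}\mathbb E[\operatorname{sgn}(e_j);\mathcal C_j]$, which lies in $[-1,1]$ and depends only on the circuit. This proves (3.1).

Finally, $|Y|\le R$ can occur only on $\mathcal C_0\cap\{u=\phi(\xi)\}$, which gives the last assertion. ∎

We now put oracle computations in a convenient form. Fix a language $\mathcal L\in\mathsf P^{\#\mathsf P}$ and an input word $w$. Clock the machine so that it halts in fewer than $m$ steps whatever answers it receives. Here $m\ge2$ is a power of two, polynomial in the length of $w$. Let $q=2^m$ and $[q]=\{0,\dots,q-1\}$, and write $s_{<j}=(s_1,\dots,s_{j-1})$.

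For $j<m$, let $A_j(s_{<j},x)$ be a circuit that runs the machine with the answers $s_{<j}$. It returns $1$ exactly when a $j$-th query is reached and $x\in[q]$ is the binary code of an input accepted by that query. Let $A_m(s_{<m},x)=1$ exactly when $x=0$ and the machine accepts with the answers $s_{<m}$. These circuits are computable from $w$. The sequence
$$
c_j=\sum_{x\in[q]}A_j(c_{<j},x),\qquad 1\le j\le m, \tag{3.2}
$$
lies in $[q]^m$, and $w\in\mathcal L$ if and only if $c_m=1$.

The next proposition makes $c_1,\dots,c_m$ the digits of the exercise boundary in a large base. Around each possible prefix of digits we place a symmetric pair of atoms. Their random distance is chosen to compensate the effect of the next correct digit on $\Pi_Y$.

**Proposition 3.2.** *From $w$, one can compute a coin sum $Y$ with integer coefficients, a rational $\kappa>0$, and a polynomial-time membership test for a set $\mathcal A\subset\mathbb Z$, such that:*

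1. *$\mathbb P(Y\in\mathcal A)=0$;*
2. *the root $t^*$ of $\Pi_Y(t)=\kappa$ is an integer;*
3. *$t^*\in\mathcal A$ if and only if $w\in\mathcal L$.*

**Proof:** *The circuit.* Take independent uniform variables $J\in\{1,\dots,m\}$, $W\in[q]^m$ and $\xi,\xi'\in[q]$, and an independent sign $\varepsilon$. Put $I_j=A_j(W_{<j},\xi)$ and $I'_j=A_j(W_{<j},\xi')$.

Call *basic bits* the indicators $1_{J=j}$, the bits of $W$, the variables $I_j$ and $I_j'$, and $(1+\varepsilon)/2$. Let $\phi$ be a circuit that outputs all products of at most four basic bits. Every rational polynomial of degree at most four in the basic bits is then of the form $L\circ\phi$. Lemma 3.1 provides $\lambda$ and $\beta$, which are fixed from now on.

*The codes.* Set $\Omega=96\,m^2q^{m+1}/\lambda$ and $\omega_j=\Omega^{m-j}$ for $0\le j\le m$. For $s\in[q]^m$, define
$$
t(s)=\sum_{i=1}^m\omega_is_i,\qquad t_j(s)=\sum_{i<j}\omega_is_i .
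$$
Distinct prefixes $s_{<j}$ give distinct multiples $t_j(s)$ of $\omega_{j-1}$. Moreover,
$$
0\le t(s)-t_j(s)\le q\,\omega_j\le\omega_{j-1}/16. \tag{3.3}
$$
We take
$$
U=\sum_{j=1}^m1_{J=j}\big(t_j(W)+\varepsilon\Delta_j\big).
$$
Here $\Delta_j$ is a polynomial of degree at most two in $I_j$, $I'_j$ and the bits of $W_{<j}$. It is chosen below, and it will satisfy
$$
\omega_{j-1}/8\le\Delta_j\le3\omega_{j-1}/8. \tag{3.4}
$$
Thus $U$ has degree at most four in the basic bits.

By (3.3) and (3.4), the distance $|t(s)-t_j(W)|$ is smaller than $\Delta_j$ if $W_{<j}=s_{<j}$, and larger than $\Delta_j$ otherwise. In particular, $U$ never equals a code $t(s)$. Since $\frac12(|y+\Delta|+|y-\Delta|)=|y|\vee\Delta$, we obtain
$$
\mathbb E|U-t(s)|=\frac1m\sum_{j=1}^mq^{1-j}\,\mathbb E[\Delta_j\mid W_{<j}=s_{<j}]+\Lambda(s), \tag{3.5}
$$
where
$$
\Lambda(s)=\frac1m\sum_{j=1}^m\mathbb E\big[|t(s)-t_j(W)|\,;\,W_{<j}\ne s_{<j}\big].
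$$
The function $\Lambda$ does not depend on the choice of the $\Delta_j$.

*The function $\Lambda$ is quadratic.* Split the event $W_{<j}\neq s_{<j}$ according to the first index $i<j$ with $W_i\ne s_i$. On each part, $t(s)-t_j(W)$ has the sign of $s_i-W_i$. With $\mu=(q-1)/2$, we have
$$
\mathbb E\operatorname{sgn}(s_i-W_i)=\frac{2(s_i-\mu)}q,\qquad \mathbb E|s_i-W_i|=\frac{s_i(s_i-2\mu)}q+\mu .
$$
It follows that
$$
\Lambda(s)=\frac1m\sum_{1\le i<j\le m}q^{1-i}\Big[\omega_i\Big(\frac{s_i(s_i-2\mu)}q+\mu\Big)+\frac{2(s_i-\mu)}q\sum_{l>i}\omega_l\big(s_l-\mu1_{l<j}\big)\Big].
$$
In this polynomial, the coefficient of $s_is_l$ with $i\le l$ is at most $\omega_l$ in absolute value. The coefficient of $s_l$ is at most $4\omega_l$ in absolute value: the terms with $i=l$ contribute at most $2\omega_l$, and so do the terms with $i<l$. We can therefore compute rationals $\rho_0,\rho_j,\rho_{ij}$ such that
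$$
\lambda\Lambda(s)+(1+\beta)\,t(s)=\rho_0+\sum_{j=1}^ms_j\Big(\rho_j+\sum_{i\le j}\rho_{ij}s_i\Big), \tag{3.6}
$$
with $|\rho_j|,|\rho_{ij}|\le6\omega_j$ for $1\le i\le j\le m$.

*The choice of $\Delta_j$.* Define
$$
\Delta_j=\frac{\omega_{j-1}}4-\frac{m\,q^{j}}{\lambda}\,I_j\Big(\rho_j+\sum_{i<j}\rho_{ij}W_i+\rho_{jj}\,q\,I_j'\Big).
$$
The second term is at most $12m^2q^{m+1}\omega_j/\lambda=\omega_{j-1}/8$ in absolute value, so (3.4) holds. Given $W_{<j}=c_{<j}$, the bits $I_j$ and $I_j'$ are independent with mean $c_j/q$, by (3.2). Hence
$$
\frac\lambda m\,q^{1-j}\,\mathbb E[\Delta_j\mid W_{<j}=c_{<j}]=\frac{\lambda\,q^{1-j}\omega_{j-1}}{4m}-c_j\Big(\rho_j+\sum_{i\le j}\rho_{ij}c_i\Big). \tag{3.7}
$$

Apply Lemma 3.1 to $U$ with $R=\omega_0$, which gives $Y$ and $\alpha$. The window $[-R,R]$ contains all the codes and all values of $U$. Combine (1.3), (3.1), (3.5), (3.6) and (3.7) at $s=c$. Every term that depends on $c$ cancels, leaving
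$$
2\,\Pi_Y(t(c))=\alpha-\mathbb EY+\rho_0+\frac\lambda{4m}\sum_{j=1}^mq^{1-j}\omega_{j-1}=:2\kappa .
$$
So $\kappa$ is computable without knowing $c$.

We have $U<0$ when $J=1$ and $\varepsilon=-1$. By the last assertion of Lemma 3.1, $\mathbb P(Y<0)>0$, and hence $\kappa\ge\Pi_Y(0)>0$. Therefore $t(c)$ is the unique root. The same assertion shows that $Y$ has no atom at a code.

Take $\mathcal A=\{t(s):s\in[q]^m,\ s_m=1\}$. Membership is tested by expansion in base $\Omega$. Finally, multiply $Y$, $\kappa$ and $\mathcal A$ by a common denominator of the coefficients of $Y$. ∎

## 4 Complexity and bias analysis

It remains to read the event $t^*\in\mathcal A$ from a single comparison of the price with a computable threshold. A second difference detects the kink of the value function at $t^*$, in the way a butterfly spread detects an atom [4]. A second difference has signed weights, though, so it must be added to a positive background measure. We choose a background whose contribution telescopes and does not depend on the unknown $t^*$.

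**Lemma 4.1.** *Let $Y,\kappa,\mathcal A,t^*$ be as in Proposition 3.2, and put $\Gamma=(\Pi_Y-\kappa)^+$. One can compute a coin sum $T$ and rationals $\theta_0$ and $\gamma\in(0,1]$ such that*
$$
\mathbb E\,\Gamma(T)=\theta_0\ \text{ if }t^*\notin\mathcal A,\qquad \mathbb E\,\Gamma(T)\ge\theta_0+\gamma\ \text{ if }t^*\in\mathcal A .
$$

**Proof:** Let $\ell$ be the number of coins in $Y$, and put $\bar Y=Y\vee t^*$. Then $\Gamma=\Pi_{\bar Y}$, and $\mathbb E\bar Y=\mathbb EY+\kappa$ is computable. Choose a power of two $R\ge\max|Y|+\kappa+2$. Since $\min Y<t^*\le\max Y+\kappa$, we have $|t^*|\le R-2$ and $|\bar Y|\le R-2$.

Take independently a uniform $W\in\{-R+1,\dots,R\}$, a copy $Y'$ of $Y$, a uniform bit $b$ and a sign $\varepsilon$. Define
$$
U=\begin{cases}W+\varepsilon\,1_{\mathcal A}(W)&\text{if }Y'+b\le W,\\-R&\text{otherwise.}\end{cases}
$$
The mean of $U$ is computable, because $\mathbb E(U+R)=\frac1{2R}\mathbb E\sum_{t=Y'+b}^R(t+R)$ is the expectation of a quadratic polynomial in $Y'+b$.

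The variables $Y$ and $\bar Y$ are integer valued. For integer $t$, we therefore have
$$
p(t):=\mathbb P(Y'+b\le t)=\tfrac12\big(\Pi_Y(t+1)-\Pi_Y(t-1)\big)
$$
and
$$
\Gamma(t+1)-2\Gamma(t)+\Gamma(t-1)=\mathbb P(\bar Y=t).
$$
As $\Gamma$ vanishes on $(-\infty,t^*]$, it follows that
$$
2R\;\mathbb E\,\Gamma(U)=\sum_{t=t^*+1}^Rp(t)\,\Gamma(t)+\frac12\sum_{t\in\mathcal A}p(t)\,\mathbb P(\bar Y=t). \tag{4.1}
$$

In the first sum, $p(t)=\frac12(\Gamma(t+1)-\Gamma(t-1))$. Since $\Gamma(t^*)=0$, this sum telescopes to the computable number
$$
\tfrac12\,\Gamma(R)\,\Gamma(R+1)=\tfrac12\,(R-\mathbb E\bar Y)(R+1-\mathbb E\bar Y).
$$
In the second sum only $t=t^*$ can contribute, because $Y$ has no atom in $\mathcal A$. Both $p(t^*)$ and $\mathbb P(\bar Y=t^*)$ are at least $\mathbb P(Y<t^*)$, which is at least $2^{-\ell}$ since $\kappa>0$. So the last term of (4.1) is $0$ if $t^*\notin\mathcal A$, and at least $2^{-2\ell-1}$ otherwise.

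Now apply Lemma 3.1 to $U$ with the window $[-R,R]$, using a circuit that outputs the binary digits of $U+R$. This gives a coin sum $T$ and new constants $\lambda,\alpha,\beta$. Integrating (3.1) against the law of an independent $\bar Y$ gives
$$
\mathbb E|T-\bar Y|=\lambda\,\mathbb E|U-\bar Y|+\alpha+\beta\,\mathbb E\bar Y .
$$
By (1.3), $2\,\mathbb E\,\Gamma(T)=\mathbb E|T-\bar Y|+\mathbb ET-\mathbb E\bar Y$, and likewise for $U$. Hence $\mathbb E\,\Gamma(T)-\lambda\,\mathbb E\,\Gamma(U)$ is computable. The lemma follows with $\gamma=\lambda2^{-2\ell-2}/R$. ∎

We can now prove the main result. The threshold $\theta$ is a rational number that is part of the input.

**Theorem 4.2.** *The following hold under polynomial-time many-one reductions.*

1. *For puts whose rates all vanish, deciding whether $V>\theta$ is $\mathsf{PP}$-complete.*
2. *For puts with at most one non-zero rate, deciding whether $V>\theta$ is $\mathsf P^{\#\mathsf P}$-complete. The same holds for arbitrary puts, and for deciding whether $\mathbf u_0(x_0)>\theta$ in arbitrary two-criteria models.*
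3. *Deciding whether it is optimal to exercise a put at time $0$ is $\mathsf P^{\#\mathsf P}$-complete, even with at most two non-zero rates.*

**Proof:** *Part 1.* Here $V-\theta=\mathbb E[(K-S_n)^+-\theta]$. After clearing denominators, this is a sum of computable integers, so the problem is in $\mathsf{PP}$.

Conversely, let $A$ be a circuit with $p\ge1$ inputs. Lemma 3.1 with $U=A(\xi)$ and $R=1$ gives
$$
2\,\Pi_Y(0)=\lambda\,\mathbb P(A(\xi)=1)+\alpha-\mathbb EY .
$$
Put $\theta_0=\frac12(\lambda/2+\alpha-\mathbb EY)$ and $\gamma=\lambda2^{-p-1}$. Then $\Pi_Y(0)\ge\theta_0+\gamma$ if $A$ accepts a majority of its inputs, and $\Pi_Y(0)\le\theta_0$ otherwise. Apply Lemma 2.2 with $T=0$ and $\kappa=0$, and take $\theta=\delta(\zeta+\theta_0+\gamma/2)$.

*Part 2.* Membership follows from Proposition 2.1 and (2.1). For hardness, let $\mathcal L\in\mathsf P^{\#\mathsf P}$ and let $w$ be an input word. Apply Proposition 3.2, Lemma 4.1 and Lemma 2.2 in turn, and take $\theta=\delta(\zeta+\theta_0+\gamma/2)$. This yields a put with one non-zero rate such that
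$$
V\ge\theta+\delta\gamma/4\ \text{ if }w\in\mathcal L,\qquad V\le\theta-\delta\gamma/4\ \text{ if }w\notin\mathcal L. \tag{4.2}
$$
Hardness for two-criteria models then follows from (2.1).

*Part 3.* Membership follows again from Proposition 2.1. The class $\mathsf P^{\#\mathsf P}$ is closed under complement, so it is enough to reduce the question whether $V\le\theta$ for puts with at most one non-zero rate.

If $\theta<(K-1)^+$, the answer is no, and we output a fixed negative instance. Otherwise, add an initial period with volatility $0$ and rate $(1+\theta)/K-1\ge0$, and replace the strike by $1+\theta$. Immediate exercise now pays $\theta$, and waiting is worth $V$. ∎

**Remarks:** By (1.1), one criterion on a finite chain can be handled exactly in polynomial time. By Theorem 4.2, no such method exists for two criteria unless $\mathsf P=\mathsf P^{\#\mathsf P}$. This is so even when the chain consists of independent fair coins and one criterion is deterministic. By Proposition 2.1, further exercise dates and Markov dependence do not raise the complexity beyond that of one early exercise date. The time dependence of the volatility is needed: with a bounded number of distinct $\sigma_i$, the price $S_k$ takes only polynomially many values.

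Lemma 3.1 also applies to the *$K$th largest subset* problem, which asks whether at least $K$ subsets of a given set of positive integers have sum at most $B$. Haase and Kiefer [9] prove that it lies in $\mathsf{PP}$ and is $\mathsf{PP}$-hard under Turing reductions. They record that even many-one $\mathsf{NP}$-hardness was unknown. Take $U=1-A(\xi)$ and $R=1$, and differentiate (3.1) at $t=1/2$:
$$
2\,\mathbb P(Y\le\tfrac12)-1=\lambda\big(2\,\mathbb P(A(\xi)=1)-1\big)+\beta .
$$
If $Y$ has $\ell$ coins, then after clearing denominators $2^\ell\,\mathbb P(Y\le\frac12)$ counts the subsets of a list of non-negative integers $s_1,\dots,s_\ell$ with sum at most some integer $B$. Replacing $s_i$ by $\ell^2s_i+i$ and $B$ by $\ell^2B+\ell^2-1$ makes the integers distinct and positive without changing the count. The problem is therefore $\mathsf{PP}$-complete under many-one reductions.

We finally turn to the bias. A *ratio scheme* for a family of models is a randomised algorithm, using fair bits, that receives a model and an integer $b\ge1$. In every run, it stops within a time polynomial in $b$ and in the length of the model. It returns two numbers $\widehat N$ and $\widehat D$, written as finite binary expansions, such that
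$$
\mathbb E\widehat D>0,\qquad\Big|\frac{\mathbb E\widehat N}{\mathbb E\widehat D}-\text{value of the model}\Big|\le2^{-b}.
$$
No condition is placed on the variances. The case $\widehat D=1$ covers all estimators with bias at most $2^{-b}$, including unbiased ones after rounding. General $\widehat D$ covers normalised Feynman–Kac representations, even with signed weights. The European put has a ratio scheme: simulate one path and round the payoff.

The time bound must hold in every run. An algorithm that solves the whole tree with probability $2^{-n}$ and returns $2^nV$, and otherwise returns $0$, is unbiased and has polynomial mean cost.

**Proposition 4.3.** *Unless $\mathsf{PP}=\mathsf P^{\#\mathsf P}$, neither of the following families has a ratio scheme:*

1. *puts with one non-zero rate;*
2. *models (1.1) with horizon $2$, $G_k\equiv1$ and $0\le f_k\le1$, on spaces of binary words, whose transitions have densities $H_k\in[\frac12,\frac32]$ with respect to the uniform measure, and where $f_k$ and $H_k$ are given by circuits.*

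The second family satisfies the assumptions of [7, Theorem 4.2] with absolute constants. So, under the same complexity assumption, the high biased estimator of [7, Proposition 4.4] cannot be replaced by an unbiased one of polynomial worst-case cost.

**Proof:** Suppose that the first family has a ratio scheme, and let $\mathcal L\in\mathsf P^{\#\mathsf P}$. Given $w$, build the put of (4.2), and choose a polynomially bounded $b$ with $2^{-b}<\delta\gamma/4$. Then
$$
w\in\mathcal L\iff\mathbb E\big(\widehat N-\theta\widehat D\big)>0 .
$$
If $\tau$ bounds the running time, then $2^\tau\widehat N$ and $2^\tau\widehat D$ are computable integer functions of $\tau$ random bits. Hence $\mathcal L\in\mathsf{PP}$.

For the second family, start from a put whose only non-zero rate is $r_{\nu+1}$. Let $E_0$ be a single point, and set $E_1=\{-1,1\}^\nu$ and $E_2=\{-1,1\}^n\times\{-1,1\}$. Take $f_0=0$, $H_1=1$ and
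$$
H_2\big(x,(y,e)\big)=1+\tfrac e2\,1_{(y_1,\dots,y_\nu)=x},
$$
$$
f_1(x)=\frac12+\frac{(K_\nu-S_\nu(x))^+}{2^{\nu+2}K},\qquad f_2(y,e)=\frac12+\frac{e\,(K_n-S_n(y))^+}{2K}.
$$
Averaging over $e$ gives
$$
M_2(f_2)(x)=\frac12+\frac{\mathbb E\big[(K_n-S_n)^+\mid(\varepsilon_1,\dots,\varepsilon_\nu)=x\big]}{2^{\nu+2}K}.
$$
Only the dates $\nu$ and $n$ matter for the put, so $v_0=\frac12+V/(2^{\nu+2}K)$. The gap in (4.2) thus becomes a computable gap for $v_0$ around a computable threshold, and the first argument applies. ∎
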